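# Optimal Minipatch Budgets for Top-$k$ Feature Importance Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking the most important features of a model is a basic task in interpretable machine learning. Chen, Tang and Allen (2025) approach it by aggregating noisy rankings of small feature subsets, called minipatches. Under four assumptions, they rank the top $k$ of $M$ features with probability $1-\delta$ using $O\big(\frac{M^3}{m}\ln\frac{kM}{\delta}\big)$ minipatches of size $m$. We remove two of these assumptions and show that
$$\Theta\Big(\frac Mm\ln\frac k\delta+\ln m\Big)$$
minipatches are necessary and sufficient, for all $M$, $m$ and $k$ at any fixed noise level. At high confidence we also determine the exact leading constant. Our algorithm discards features by betting against them, and every minipatch raises the total log-wealth of the bets whatever ranking it returns. A new algorithm is necessary: the worst-case budget of the original halving method is linear in $M$ when pairwise accuracy exceeds $3/4$, but can be nearly cubic below $3/4$.

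## 1 Introduction

When follow-up experiments are expensive, an analyst needs a short, correctly ordered list of features. In genomics, for example, thousands of genes may be measured while only a handful can be tested in the laboratory. Minipatch ensembles produce such a list by fitting many small models, each on a subsample of the observations and features, and combining their importance rankings. Their cost is the number of models fitted.

Chen, Tang and Allen (2025), henceforth CTA, proposed two such methods. RAMP averages each feature's rank over random minipatches. RAMPART repeats RAMP, discarding the worse half of the features after each round. CTA's Theorems 5 and 6 give both methods the budget
$$O\Big(\frac{M^3}{(2p-1)^2\,m}\ln\frac{kM}{\delta}\Big),\tag{1}$$
where $p>1/2$ bounds from below the probability that a minipatch orders a pair correctly. (The dependence on $p$ appears in their proofs.) They ask for refined assumptions and bounds that would explain the benefit of trimming. This paper determines the budget that the problem requires.

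### 1.1 Our Contributions

We introduce RAMBIT (Ranked Attributions with Minipatches, Betting and InserTion) and prove four results. First, RAMBIT improves (1) by a factor of order at least $M^2$, under only two of CTA's four assumptions (Theorem 5). Second, no adaptive strategy has a smaller order of budget under these two assumptions, including the dependence on $p$ as $p\downarrow1/2$ (Theorem 6). Third, RAMBIT attains the optimal leading constant at high confidence (Theorem 7). Finally, RAMPART itself has a transition at $p=3/4$: we improve (1) to a linear bound above this value, and show that the exponent $3$ cannot be lowered in general below it (Theorem 8).

### 1.2 Related Works

**Feature Importance Ranking.** Our model and the idea of sampling from a shrinking pool are due to CTA. He and Allen (2026) apply RAMPART to clustering, and Liu and Zheng (2026) analyze adaptive minipatch sampling for feature selection. To our knowledge, (1) is the best published bound for CTA's model.

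**Ranking from Pairwise Comparisons.** For $m=2$ and totally ordered items, the rate $M\ln(k/\delta)$ goes back to Feige et al. (1994), whose backtracking binary search we use. Zhu et al. (2023) find the sharp expected cost of noisy maximum finding. Saad et al. (2026) study Condorcet winners, which corresponds to $m=2$ and $k=1$. Our concern is general $m$ and $k$, with arbitrary dependence among the comparisons in a minipatch.

**Ranking from Subsets.** Saha and Gopalan (2019, 2020) obtain an $m$-fold saving from ranked feedback in Plackett–Luce and random utility models. Ren et al. (2021) need no parametric model, but assume that the entire answer is correct with probability above $1/2$. Chen et al. (2022) analyze passive Borda counting. Aggregation by pairwise majorities is studied by Caragiannis et al. (2013) and Fotakis et al. (2021).

**Betting and Best Arm Identification.** Our wealth process is the standard one for a bounded mean (Waudby-Smith and Ramdas, 2024), and the dual description of its growth rate is due to Honda and Takemura (2010). Kuang and Xia (2026) use betting for top-$k$ model evaluation. Ren et al. (2018) bound a query count by thresholding win counts. Our trimming rule combines these ideas with the observation that the combined log-growth of all bets in a ranking is deterministic. The averaging that produces $\ln k$ in our lower bound follows Feige et al. (1994) and Kalyanakrishnan et al. (2012).

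## 2 Adaptive Ranking by Betting

### 2.1 Problem Setup

Feature $j\in[M]$ has importance $\phi_j$ and true rank $r_j=|\{i:|\phi_i|>|\phi_j|\}|$. The *top features* $\tau_1,\dots,\tau_k$ are the $k$ most important ones, in order. Throughout, $2\le m\le M$, $1\le k\le M$ and $0<\delta\le1/4$. For $p\in(1/2,1)$ we write
$$q=1-p,\qquad\gamma=2p-1.$$

To evaluate a minipatch, we choose $F\subseteq[M]$ with $|F|=m$ and run a ranking procedure on these features and a fresh subsample of the observations. The result $(\tilde r_j)_{j\in F}$ is a permutation of $\{0,\dots,m-1\}$, with $0$ the best rank. Probabilities are conditional on the dataset, so given all earlier evaluations, the law of the result depends only on $F$.

A strategy chooses the sets $F$ adaptively and may be randomized. It has *budget* $B$ if it never evaluates more than $B$ minipatches. It *succeeds* if it returns $(\tau_1,\dots,\tau_k)$.

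For odd $L$, an *$L$-vote* on $F$ consists of $L$ evaluations of $F$. Feature $i$ *beats* $j$ if it has the better rank in most of them. To vote on fewer than $m$ features, we pad the set arbitrarily.

### 2.2 Motivation

Average ranks lose information. The expected normalized ranks $\tilde r_j/(m-1)$ of two features can differ by only about $\gamma/M$, even though one precedes the other with probability $p$ whenever they meet. Resolving this difference accounts for the extra factor $M^2$ in (1).

Halving need not help, because the median feature can be nearly tied with the best one. The mean normalized rank in a minipatch, however, is always $1/2$, while a top feature in a large pool has expected normalized rank at most about $q$. We therefore test each feature against a fixed level $u$ between $q$ and $1/2$, and order the survivors by direct comparisons.

### 2.3 Trimming by Betting

Let $U$ be the uniform law on $\{0,\frac1{m-1},\dots,1\}$. For $u\in(0,1/2)$, define
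$$\kappa_m(u)=\max_{0\le\lambda<1}\ \mathbf E_{X\sim U}\ln\Big(1-\lambda+\frac{\lambda X}{u}\Big).\tag{2}$$
Let $w_u(x)=1-\lambda+\lambda x/u$ for the maximizing $\lambda$. This is the payoff of a bet that a feature's normalized rank exceeds $u$. Note that $0<w_u\le1/u$ on $[0,1]$.

**Algorithm 1: Betting Trim**

*Input:* pool size $K\ge m$, odd $L$, level $u\in(0,1/2)$.

1. Set $\mathcal C\leftarrow[M]$ and $W_j\leftarrow1$ for all $j$.
2. While $|\mathcal C|>K$:
   - Draw a uniform $m$-subset $F$ of $\mathcal C$ and hold an $L$-vote on it.
   - For $j\in F$, let $x_j$ be the fraction of $F\setminus\{j\}$ that beats $j$, and set $W_j\leftarrow W_j\,w_u(x_j)$.
   - Remove from $\mathcal C$ every $j$ with $W_j\ge2k/\delta$.
3. Return $\mathcal C$.

When $L=1$, the score $x_j$ is the normalized rank $\tilde r_j/(m-1)$.

### 2.4 Ranked Attributions with Minipatches, Betting and InserTion (RAMBIT)

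The survivors are inserted into a list in batches. A list $\ell_1,\dots,\ell_n$ has *gaps* $0,\dots,n$, where gap $g$ lies between $\ell_g$ and $\ell_{g+1}$. By convention, $\ell_0$ beats every feature and $\ell_{n+1}$ loses to every feature.

To find a feature's gap, we use the search tree of Feige et al. (1994). Its root is the interval $[0,n]$. A node $[a,b]$ with $a<b$ has children $[a,c]$ and $[c+1,b]$, where $c=\lfloor(a+b)/2\rfloor$. A node $[a,a]$ has one child with the same label, so the tree ends in infinite chains.

A *search step* for $j$ at node $[a,b]$ compares $j$ with $\ell_a$, $\ell_{c+1}$ and $\ell_{b+1}$. If $j$ beats $\ell_a$ or loses to $\ell_{b+1}$, it moves to the parent. Otherwise it moves to a child. When there are two children, it takes $[a,c]$ exactly when it beats $\ell_{c+1}$.

Let $L_0$ and $L_1$ be the smallest odd integers that are at least $7/\gamma^2$ and $2\gamma^{-2}\ln(4K^2/\delta)$, respectively. Let $R=\lceil32\ln(4K/\delta)\rceil$.

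**Algorithm 2: RAMBIT**

*Input:* $K$, $L$ and $u$ as in Algorithm 1.

1. Run Algorithm 1. Split its output into as few batches of size at most $\lfloor m/2\rfloor$ as possible. Start with an empty list.
2. For each batch $\mathcal X$, with current list $\ell_1,\dots,\ell_n$:
   - *Search.* All $j\in\mathcal X$ take $R$ search steps from the root simultaneously, using three $L_0$-votes per step. Let $g_j$ be the left endpoint of $j$'s final node.
   - *Check.* In one $L_1$-vote, compare each $j$ with $\ell_{g_j+1}$. If $j$ loses, set $g_j\leftarrow n$.
   - *Merge.* Hold an $L_1$-vote on $\mathcal X$. Insert each $j$ into gap $g_j$, ordering features that share a gap by increasing number of losses within $\mathcal X$.
3. Return the first $k$ entries of the list.

A batch together with one opponent per member has at most $m$ features. Each vote therefore serves the whole batch.

## 3 Theoretical Analysis

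Our guarantees for RAMBIT use two assumptions.

**Assumption 1 (Unique Top-$k$ Ranks).** No top feature is tied with another feature.

**Assumption 2 (Rank Consistency).** For every $m$-set $F$, every top feature $j\in F$, and every $j'\in F$ with $r_j<r_{j'}$, an evaluation of $F$ satisfies $\mathbf P(\tilde r_j<\tilde r_{j'})\ge p$.

CTA require this inequality for all pairs with $r_j<r_{j'}$, averaged over minipatches from any pool $\mathcal S$ with $|\mathcal S|\ge m$. Taking $|\mathcal S|=m$ shows that their condition implies ours. We assume nothing about comparisons between two features outside the top $k$.

CTA impose two more conditions, which RAMBIT does not need. Both range over all pools $\mathcal S$ and all $j,j'\in\mathcal S$ with $r_j<r_{j'}$, with $F$ a uniform $m$-subset of $\mathcal S$.

**Assumption 3 (Unbiased Ordering).** $\mathbf E[\tilde r_j\mid j\in F,\,j'\notin F]<\mathbf E[\tilde r_{j'}\mid j'\in F,\,j\notin F]$.

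**Assumption 4 (Bounded Deviation).** There is $C>0$ such that, given $j,j'\in F$, the difference $D=\tilde r_{j'}-\tilde r_j$ satisfies $\mathbf E[D\mid D>0]-\mathbf E[-D\mid D<0]>C$.

These conditions are restrictive. For $k\ge2$ and $m<M$, even a noiseless procedure violates Assumption 3, since $\tau_1$ and $\tau_2$ each get rank $0$ when the other is absent. By *the original assumptions* we mean Assumptions 1–4, with Assumption 2 imposed on all pairs.

**Theorem 5.** *Under Assumptions 1 and 2, RAMBIT with $K=\min\{M,\max\{m,8k\}\}$, $L=L_0$ and $u=1/4$ succeeds with probability at least $1-\delta$. Its budget is at most*
$$\frac{C_0}{(2p-1)^2}\Big(\frac Mm\ln\frac k\delta+\ln m\Big),$$
*where $C_0$ is an absolute constant.*

The proof is in Appendix A.2. To state the converse, let $B^*$ be the smallest budget of a strategy that knows $(M,m,k,p,\delta)$ and succeeds with probability at least $1-\delta$ on every instance satisfying Assumptions 1 and 2.

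**Theorem 6.** *For all $M,m,k,p,\delta$,*
$$B^*\ge\frac{1-p}{160\,(2p-1)^2}\Big(\frac Mm\ln\frac k\delta+\ln m\Big).$$
*This remains true if all true ranks are distinct and Assumption 2 holds for all pairs.*

Appendix A.3 contains the proof. Theorems 5 and 6 match uniformly in all five parameters whenever $p$ is bounded away from $1$. At high confidence, the constant is given by (2).

**Theorem 7.** *Fix $p$. Along any sequence with $k+m\ln m=o(M)$ and $\ln(2k)=o(\ln(1/\delta))$,*
$$B^*=(1+o(1))\,\frac{M\ln(1/\delta)}{m\,\kappa_m(1-p)}.$$
*RAMBIT attains this with $L=1$. For $k=1$ and $m\ge3$, the formula is unchanged if strategies need only succeed under the original assumptions with $C=\gamma/12$.*

Appendix A.4 proves this through non-asymptotic upper and lower bounds.

We now return to CTA's algorithms. RAMPART runs RAMP on the current pool with $B_t$ minipatches in round $t$ and keeps the better half, rounded up. Minipatches must fit in the pool, so the last round is the first in which halving would leave fewer than $\max\{k,m\}$ features. That round returns its ranking. A top feature that is never sampled in a round has no average rank, and we count this as a failure.

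**Theorem 8.**

*(a) Let $p>3/4$ and $K=\max\{k,m\}$. Under the original assumptions, there are budgets $B_t$ with which RAMPART succeeds with probability at least $1-\delta$ and*
$$\sum_tB_t=O_p\Big(\frac Mm\ln\frac k\delta+\frac{K^3}{m}\ln\frac K\delta\Big).$$

*(b) Let $p<3/4$. There are $C_p,\delta_p>0$ such that, whenever $C_p\ln M\le m\le M/8$, some instance with $k=1$ satisfies the original assumptions with $C=\gamma/12$ and has the following property. RAMP with $B\le(M/m)^3$ minipatches, and RAMPART with $B_1\le(M/m)^3$, each fail with probability at least $\delta_p$.*

The proof is in Appendix A.5. For $m$ of order $\ln M$, part (b) shows that (1) is tight up to logarithmic factors for both of CTA's algorithms. On the same instances RAMBIT needs $O(M/\ln M)$ minipatches at fixed $\delta$.

## 4 Discussion

Under rank consistency alone, the optimal number of minipatches is linear in $M/m$. The cubic cost in (1) can be traced to averaging ranks and cutting at the median.

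Several questions remain. RAMBIT needs a lower bound on $p$, and we have not evaluated it empirically. Theorems 5 and 6 do not match as $p\to1$, and we do not know the leading constant when $\ln k$ is comparable to $\ln(1/\delta)$. For $k\ge2$, our lower bounds do not impose Assumptions 3 and 4, so those assumptions may permit further savings. Finally, like CTA, we count model fits and do not address how many observations are needed for Assumption 2 to hold.

## A Proofs

### A.1 Auxiliary Lemmas

Call a pair *reliable* if it contains a top feature. Under Assumptions 1 and 2, given the past and the set $F$, an $L$-vote misorders any one reliable pair with probability at most
$$\eta_L:=\mathbf P\big(\mathrm{Bin}(L,q)>L/2\big)\le e^{-L\gamma^2/2},$$
by Hoeffding's inequality. Note that $\eta_1=q$. We never assume independence between different pairs in a vote.

We also use the standard change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) in the following form. Let $n_j$ be the number of evaluated minipatches containing $j$. Suppose two instances have minipatch laws satisfying $\mathrm{KL}(P_F\|P'_F)\le d\,\mathbf 1\{j\in F\}$ for all $F$. Then for any strategy with finite budget, and any event $E$ determined by its run,
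$$d\,\mathbf E[n_j]\ \ge\ \mathbf P(E)\ln\frac1{\mathbf P'(E)}-\ln2.\tag{3}$$

**Lemma 9.** *Let $u\in(0,1/2)$.*

*(a) The maximizer in (2) is unique and lies in $(0,1)$. The weights $Q_u(x)=1/(m\,w_u(x))$ form a probability law on the support of $U$. This law has mean $u$, satisfies $Q_u(x)\ge u/m$, and has $\mathrm{KL}(U\|Q_u)=\kappa_m(u)$.*

*(b) We have $(1-2u)^2/2\le\kappa_m(u)\le\ln(1/u)$.*

*(c) If $u\ge q$, then $\kappa_m(u)\ge\kappa_m(q)-\ln(u/q)$.*

*(d) In any tournament on $m$ features, the loss fractions $x_j$ satisfy $\sum_j\ln w_u(x_j)\ge m\,\kappa_m(u)$.*

*Proof.* (a) The objective is strictly concave. Its derivative at $0$ is $1/(2u)-1>0$, and it tends to $-\infty$ as $\lambda\uparrow1$. So the maximizer is unique and interior, and
$$\mathbf E_U\frac{X/u-1}{w_u(X)}=0.$$
Dividing the identity $1=w_u(X)-\lambda(X/u-1)$ by $w_u(X)$ and taking expectations gives $\mathbf E_U[1/w_u(X)]=1$. These two equations say that $Q_u$ has mass $1$ and mean $u$. The remaining claims follow from $w_u\le1/u$ and $U/Q_u=w_u$.

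(b) For $\lambda=(1-2u)/(2-2u)$, the payoff equals $1/(2-2u)$ at $x=0$ and $1/(2u)$ at $x=1$. Its logarithm is concave in $x$, and $\mathbf E_UX=1/2$. Hence
$$\kappa_m(u)\ge-\tfrac12\ln\big(1-(1-2u)^2\big)\ge(1-2u)^2/2.$$
The upper bound follows from $w_u\le1/u$.

(c) For all $\lambda,x\in[0,1]$ we have $1-\lambda+\lambda x/u\ge(q/u)(1-\lambda+\lambda x/q)$.

(d) Any $s$ features have at least $\binom s2$ losses in total, with equality for $s=m$. This is Landau's condition, and it says that $(0,1,\dots,m-1)$ majorizes the vector of loss counts. Karamata's inequality for the concave function $\ln w_u$ gives
$$\sum_j\ln w_u(x_j)\ge\sum_{i=0}^{m-1}\ln w_u\Big(\frac i{m-1}\Big)=m\,\kappa_m(u).\qquad\square$$

**Lemma 10.** *Algorithm 1 always evaluates at most*
$$\frac{LM}{m\,\kappa_m(u)}\ln\frac{2k}{u\delta}$$
*minipatches. If Assumptions 1 and 2 hold and $\eta_L+(k-1)/K\le u$, it retains all top features with probability at least $1-\delta/2$.*

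*Proof.* A wealth is updated only while it is below $2k/\delta$, so $W_j\le2k/(u\delta)$ at all times. After $t$ iterations, Lemma 9(d) gives
$$t\,m\,\kappa_m(u)\le\sum_{j\in[M]}\ln W_j\le M\ln\frac{2k}{u\delta}.$$
Each iteration costs $L$ minipatches, which proves the first claim.

Fix a top feature $j$, and condition on the past and on $j\in F$. A uniform element $i$ of $F\setminus\{j\}$ is uniform on $\mathcal C\setminus\{j\}$, which has at least $K$ elements. Thus $i$ is more important than $j$ with probability at most $(k-1)/K$. Otherwise it is strictly less important, and it beats $j$ with probability at most $\eta_L$.

The conditional mean of $x_j$ is therefore at most $u$, and that of $w_u(x_j)$ is at most $1$. So $W_j$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever reaches $2k/\delta$ with probability at most $\delta/(2k)$. A union bound over the top features finishes the proof. $\square$

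**Lemma 11.** *Step 2 of Algorithm 2 evaluates $O\big(\gamma^{-2}\frac Km\ln\frac K\delta\big)$ minipatches. Under Assumptions 1 and 2, given a pool containing all top features, it succeeds with probability at least $1-\delta/2$.*

*Proof.* Since $\lfloor m/2\rfloor\ge m/3$ and $K\ge m$, there are at most $4K/m$ batches. Each costs $3RL_0+2L_1=O(\gamma^{-2}\ln(K/\delta))$ minipatches.

Call a list *proper* if its top features come first and are in their true order. The empty list is proper. Condition on the history before a batch $\mathcal X$, and suppose the list is proper with $n_0$ top features. We show that it remains proper except with probability $|\mathcal X|\delta/(2K)$. Summing over batches then proves the lemma.

*Search.* Let $j\in\mathcal X$ be a top feature, and let $g_j^*\le n_0$ be the number of list entries more important than $j$. These entries are exactly $\ell_1,\dots,\ell_{g_j^*}$. The tree nodes containing $g_j^*$ form a ray from the root.

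For a node $v$, let $v'$ be its deepest ancestor on this ray, possibly $v$ itself, and put
$$\Phi(v)=\operatorname{depth}(v')-\operatorname{dist}(v,v').$$
Every step changes $\Phi$ by $\pm1$. If the three comparisons of $j$ are correct, the step moves down the ray or back toward it, so $\Phi$ increases.

Given the past, a step contains an incorrect comparison of $j$ with probability at most $3e^{-7/2}<1/8$. By the Azuma–Hoeffding inequality, more than $R/4$ steps are incorrect with probability at most $e^{-R/32}\le\delta/(4K)$. Otherwise the final node has $\Phi\ge R/2\ge\lceil\log_2K\rceil$. There are at most $K$ gaps, so all nodes of depth at least $\lceil\log_2K\rceil$ are singletons. The final node is therefore $[g_j^*,g_j^*]$.

*Check and merge.* These two votes use at most $|\mathcal X|+\binom{|\mathcal X|}2\le|\mathcal X|K$ reliable pairs. Each is misordered with probability at most $\delta/(4K^2)$. So, except with total probability $|\mathcal X|\delta/(2K)$, all these pairs are ordered correctly and every top feature of the batch finds its true gap. Assume this.

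A top feature passes the check and keeps $g_j=g_j^*\le n_0$. Any other feature with $g_j<n_0$ loses to the top feature $\ell_{g_j+1}$ and is sent to gap $n$. Thus every non-top feature ends with $g_j\ge n_0$, however its search behaved.

If $\mathcal X$ has $s$ top features, they have $0,\dots,s-1$ losses within $\mathcal X$, in their true order. Every other member has at least $s$ losses. Within each gap, the top features therefore come first and in order, so the merged list is proper. $\square$

**Lemma 12.** *Let $m\ge3$. Suppose $X=\tilde r_j/(m-1)$ has mean $\bar q\in(0,q]$ and takes each of its $m$ values with probability at least $\bar q/m$. Suppose also that, given $\tilde r_j$, the rank $\tilde r_{j'}$ is uniform on the remaining ranks. Then $D=\tilde r_{j'}-\tilde r_j$ satisfies*
$$\mathbf E[D\mid D>0]-\mathbf E[-D\mid D<0]>\gamma/12.$$

*Proof.* Given $X$, the event $D<0$ has probability $X$, and on this event $-D$ has mean $((m-1)X+1)/2$. The same holds for $D>0$ with $1-X$ in place of $X$. Put $v=\mathbf E[X(1-X)]$, so that $\mathbf EX^2=\bar q-v$ and $\mathbf E(1-X)^2=1-\bar q-v$. The difference in question then equals
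$$\frac{m-1}2\Big(\frac v{\bar q}-\frac v{1-\bar q}\Big)=\frac{(m-1)\,v\,(1-2\bar q)}{2\bar q(1-\bar q)}.$$
The claim follows from $1-2\bar q\ge\gamma$ and $v\ge\bar q\,\mathbf E_U[X(1-X)]=\bar q\,\frac{m-2}{6(m-1)}$. $\square$

### A.2 Proof of Theorem 5

If $K=M$, no trimming occurs. Otherwise $K\ge8k$, so
$$\eta_{L_0}+\frac{k-1}K\le e^{-7/2}+\frac18<\frac14.$$
In both cases, Lemmas 10 and 11 give success probability at least $1-\delta$.

Since $L_0\le9/\gamma^2$ and $\kappa_m(1/4)\ge1/8$, trimming costs at most $72\gamma^{-2}\frac Mm\ln\frac{8k}\delta$. If $K=m$, insertion costs $O(\gamma^{-2}\ln\frac m\delta)$. Otherwise $K\le\min\{M,8k\}$, and insertion costs $O(\gamma^{-2}\frac Mm\ln\frac k\delta)$. Adding the costs gives the stated budget. $\square$

### A.3 Proof of Theorem 6

*The instances.* Choose $\epsilon\in(0,1)$ with $\epsilon(1+\epsilon^2)/2=\gamma$. For each $T\subseteq\{2,\dots,M\}$ with $|T|\le k$, let the true order be $T$ by increasing index, followed by $[M]\setminus T$ by increasing index.

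The top-$k$ list determines $T$: it is the set of entries before feature $1$, or the whole list if feature $1$ is absent. Let $E_T$ be the event that the strategy returns this list. These events are disjoint.

To evaluate $F$, draw independent bits $(Z_j)_{j\in F}$. Here $Z_j=1$ with probability $(1+\epsilon)/2$ for $j\in T$, and with probability $(1-\epsilon)/2$ otherwise. Place the features with $Z_j=1$ first. Using an independent coin, order both groups by increasing index with probability $(1+\epsilon)/2$, and by decreasing index otherwise.

The *advantage* of a pair is its probability of correct order minus its probability of incorrect order. Two features on the same side of $T$ have identically distributed bits, which agree with probability $(1+\epsilon^2)/2$. Their advantage is $\epsilon(1+\epsilon^2)/2=\gamma$. For $j\in T$ and $j'\notin T$, unequal bits contribute $\epsilon$ to the advantage, and the bits agree with probability $(1-\epsilon^2)/2$. Their advantage is at least $\epsilon-\epsilon(1-\epsilon^2)/2=\gamma$. So Assumption 2 holds for all pairs.

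Changing whether $j\in T$ changes only the law of $Z_j$, and the map from bits to rankings does not depend on $T$. By data processing, (3) applies in both directions with
$$d=\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le\frac{2\epsilon^2}{1-\epsilon}\le\frac{8\gamma^2}q.$$
The last step uses $\epsilon\le2\gamma$ and $2q=(1-\epsilon)(2+\epsilon+\epsilon^2)/2\le2(1-\epsilon)$.

Fix a strategy with budget $B$ and $\mathbf P_T(E_T)\ge1-\delta\ge3/4$ for all $T$.

*The first term.* Let $s=\min\{k,\lfloor M/2\rfloor\}$, so $k\le3s$. Draw $T$ uniformly among the $(s-1)$-subsets of $\{2,\dots,M\}$. Draw $j$ uniformly from the $M-s\ge M/2$ remaining elements of $\{2,\dots,M\}$. Since $\sum_jn_j\le mB$, the average of $\mathbf E_T[n_j]$ is at most $2mB/M$.

Given $T'=T\cup\{j\}$, the element $j$ is uniform in $T'$. The $s$ events $E_{T'\setminus\{i\}}$, $i\in T'$, are disjoint errors under $\mathbf P_{T'}$. So the average of $\mathbf P_{T\cup\{j\}}(E_T)$ is at most $\delta/s$. Averaging (3) and applying Jensen's inequality gives
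$$\frac{2dmB}M\ge\frac34\ln\frac s\delta-\ln2\ge\frac14\ln\frac s\delta\ge\frac18\ln\frac k\delta,$$
where we used $s/\delta\ge4$.

*The second term.* Some $j\ge2$ has $\mathbf P_\emptyset(E_{\{j\}})\le\delta/(M-1)$. Applying (3) to $\mathbf P_{\{j\}}$ and $\mathbf P_\emptyset$ gives
$$dB\ge\frac34\ln\frac{M-1}\delta-\ln2\ge\frac14\ln\frac{M-1}\delta\ge\frac14\ln m.$$

Together, these yield $\frac Mm\ln\frac k\delta+\ln m\le20dB\le160\gamma^2B/q$. $\square$

### A.4 Proof of Theorem 7

*Upper bound.* Fix $0<\epsilon<\gamma^2/2$. Run RAMBIT with
$$L=1,\qquad u=(1+\epsilon)q,\qquad K=\max\{m,\lceil k/(q\epsilon)\rceil\}.$$
Then $\eta_1+(k-1)/K\le u<1/2$. Lemmas 9(c), 10 and 11 give
$$B^*\le\frac{M\ln(2k/(q\delta))}{m\,(\kappa_m(q)-\epsilon)}+O\Big(\frac K{\gamma^2m}\ln\frac K\delta\Big).$$
The last term is $O_{p,\epsilon}\big(\ln\frac m\delta+\frac km\ln\frac k\delta\big)$, which is $o\big(\frac Mm\ln\frac1\delta\big)$ along the sequence. By Lemma 9(b), $\kappa_m(q)$ lies in $[\gamma^2/2,\ln(1/q)]$ for every $m$. Letting $\epsilon$ tend to $0$ slowly enough proves the upper bound.

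*Lower bound.* For $j\in\{k,\dots,M\}$, let instance $\mathbf P_j$ have top list $(1,\dots,k-1,j)$, with all other features tied. To evaluate $F$, first draw a preliminary ranking. It is uniform if $j\notin F$. If $j\in F$, the normalized rank of $j$ has law $Q_q$, and the other features are arranged uniformly. Then move the members of $F\cap[k-1]$ to the front, in increasing order.

Since $Q_q$ has mean $q$, any given non-top feature precedes $j$ with probability $q$. So Assumptions 1 and 2 hold.

Let $\mathbf P_0$ be the reference instance whose preliminary ranking is always uniform. By Lemma 9(a) and data processing, (3) applies to $(\mathbf P_0,\mathbf P_j)$ with $d=\kappa_m(q)$. Let $E_j$ be the event that the $k$-th returned feature is not $j$. For a valid strategy with budget $B^*$, we have $\mathbf P_j(E_j)\le\delta$ and $\sum_{j=k}^M\mathbf P_0(E_j)\ge M-k$. Summing (3) over $j$ gives
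$$m\,\kappa_m(q)\,B^*\ge(M-k)\ln\frac1\delta-M\ln2,$$
which matches the upper bound asymptotically.

Finally, let $k=1$ and $m\ge3$. Every strictly ordered pair then contains $j$. Feature $j$ has mean normalized rank $q$, and in its absence every feature has mean $1/2$. This gives Assumption 3. Assumption 4 with $C=\gamma/12$ follows from Lemmas 9(a) and 12. $\square$

### A.5 Proof of Theorem 8

Consider RAMP with $B$ minipatches on a pool of size $N$, and put $\nu=Bm/N$. Let $\bar x_j$ be the average normalized rank of $j$. Its expectation, given that $j$ is sampled, is
$$\mu_j=\frac1{N-1}\sum_{i\ne j}\mathbf P(\tilde r_i<\tilde r_j\mid i,j\in F).\tag{4}$$
Call $j$ *$\epsilon$-accurate* if it is sampled and $|\bar x_j-\mu_j|<\epsilon$. The Chernoff bound gives $\mathbf P(n_j\le\nu/2)\le e^{-\nu/8}$. Given $n_j$, the quantity $\bar x_j$ averages $n_j$ i.i.d. variables in $[0,1]$. Hoeffding's inequality therefore gives
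$$\mathbf P(j\text{ is not }\epsilon\text{-accurate})\le e^{-\nu/8}+2e^{-\nu\epsilon^2}.\tag{5}$$

**Part (a).** We allocate budgets as in median elimination (Even-Dar et al., 2006). Let $\epsilon=(1/4-q)/4>0$. Consider a halving round $t$ whose pool contains the top features and has size $N>k/\epsilon$. By (4), each top feature has $\mu_j\le q+\epsilon=1/4-3\epsilon$.

Let $A=\{j:\mu_j\le1/4-\epsilon\}$. Each pair within $A$ contributes $1/(N-1)$ to $\sum_{j\in A}\mu_j$. Hence
$$|A|\le1+(\tfrac12-2\epsilon)(N-1)\le(\tfrac12-\epsilon)N.$$
Suppose all top features are $\epsilon$-accurate and at most $\epsilon N$ features are not. Then every top feature has $\bar x_j<1/4-2\epsilon$, while at least $N/2$ features have $\bar x_j>1/4-2\epsilon$. So all top features survive.

By a union bound and Markov's inequality, the round fails with probability at most $k+1/\epsilon$ times the right side of (5). A choice $\nu_t=O_p(t+\ln(k/\delta))$ makes this at most $\delta/2^{t+1}$. The pool in round $t$ has size at most $M/2^{t-2}$, so these rounds cost $O_p(\frac Mm\ln\frac k\delta)$ in total.

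There remain $O_p(1)$ rounds, each with $N=O_p(K)$. For these we use CTA's separation bound (their Lemma 7): $\mu_{j'}-\mu_j\ge\gamma/(N-1)$ whenever $r_j<r_{j'}$. Indeed, Assumptions 2 and 4 give $\mathbf E[\tilde r_{j'}-\tilde r_j\mid j,j'\in F]\ge\gamma$. Given that one of the two features is sampled, the other is present with probability $(m-1)/(N-1)$. By Assumption 3, the remaining minipatches contribute a nonnegative amount to the difference.

Such a round is therefore correct if every feature is $\gamma/(2N)$-accurate. By (5), $O_p(\frac{K^3}m\ln\frac K\delta)$ minipatches ensure this in all remaining rounds, except with probability $\delta/2$.

**Part (b).** Put $c=(q-1/4)/2\in(0,1/8)$ and $\xi=m/M\le1/8$. Feature $1$ is the top feature, and all others are tied. Fix $A\subseteq\{2,\dots,M\}$ of size $\lceil(1/2+2c)M\rceil$, and let $\alpha=|A|/(M-1)$. Taking $C_p$ large forces $m$ and $M$ to be large. Since $2q=1/2+4c$, we may thus assume
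$$\tfrac12\le\alpha\le2q-c,\qquad|A|\ge\lceil M/2\rceil+cM,\qquad e^{-2(m-1)c^2}\le\xi,\qquad m\ge3.$$

*The instance.* For an $(m-1)$-set $G\subseteq\{2,\dots,M\}$, define
$$a(G)=\frac{|G\cap A|}{m-1},\qquad\theta(G)=\min\Big\{2q,\ (1-\xi)a(G)+\frac\xi2\Big\}.$$

- If $1\notin F$, the ranking is uniform with probability $\xi$. Otherwise $F\cap A$ precedes $F\setminus A$, and each group is ordered uniformly.
- If $F=G\cup\{1\}$, the ranking is uniform with probability $\theta(G)$. Otherwise feature $1$ comes first, and the rest are ordered uniformly.

Feature $1$ follows any given companion with probability $\theta(G)/2\le q$, which gives Assumption 2.

In $G\cup\{j\}$, the mean normalized rank of $j$ is $\theta(G)/2$ if $j=1$. It is $((1-\xi)a(G)+\xi)/2$ if $j\in A$, and at least $1/2$ otherwise. The first value is strictly smaller than the other two for every $G$. Averaging over $G$ gives Assumption 3.

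Averaged over any pool, a minipatch containing $1$ and $j'$ is ranked uniformly with some probability $\bar\theta\in(0,2q]$. Lemma 12 applies with $\bar q=\bar\theta/2$ and gives Assumption 4.

*The mean ranks nearly tie.* Take the full pool $[M]$. A minipatch containing $j\in A$ also contains feature $1$ with probability at most $\xi$. Given that it does not, $\mathbf E\,a(F\setminus\{j\})\le\alpha$. Hence, whatever the function $\theta$,
$$\mu_j\le\frac\alpha2+\frac{3\xi}2\qquad(j\in A).\tag{6}$$
For a uniform $G$, Hoeffding's inequality for sampling without replacement gives $\mathbf P(a(G)>2q)\le e^{-2(m-1)c^2}\le\xi$. Also $\theta(G)\ge(1-\xi)a(G)-\mathbf 1\{a(G)>2q\}$. Therefore
$$\mu_1\ge\frac\alpha2-\xi\ge\frac18.\tag{7}$$

*The first round fails with constant probability.* Suppose it uses $B\le(M/m)^3$ minipatches, so that $\xi\le\nu^{-1/2}$. Choose $z>0$ with $2e^{-z^2}\le c/8$, and set $H=16z+20$ and $h=H/\sqrt\nu$. Choose $\nu_0$ so that $\nu\ge\nu_0$ implies $h\le\gamma$ and $e^{-\nu/8}\le c/8$. The constants $z$, $H$ and $\nu_0$ depend only on $p$.

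If $\nu<\nu_0$, feature $1$ is never sampled with probability $(1-\xi)^B\ge e^{-2\nu_0}$.

If $\nu\ge\nu_0$, define an auxiliary instance $\mathbf P'$ by replacing $\theta$ with $(1+h)\theta$. This is a valid probability, since $(1+h)\theta\le(1+\gamma)(1-\gamma)<1$. By (6) and (7), every $j\in A$ satisfies
$$\mu_1'-\mu_j'\ge\frac h8-\frac{5\xi}2\ge\frac{2z}{\sqrt\nu}.$$
By (5), each feature fails to be $(z/\sqrt\nu)$-accurate under $\mathbf P'$ with probability at most $c/4$. By Markov's inequality and a union bound, with probability at least $1/2$ feature $1$ is accurate and at most $cM$ features are not. Thus $\mathbf P'(E)\ge1/2$, where $E$ is the event that at least $\lceil M/2\rceil$ features have $\bar x_j<\bar x_1$.

The two instances differ only on minipatches containing feature $1$. On such a minipatch, data processing and the bound $\mathrm{KL}\le\chi^2$ for the mixing coin give
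$$\mathrm{KL}(P'_F\|P_F)\le\frac{(h\theta)^2}{\theta(1-\theta)}\le\frac{h^2}\gamma.$$
Since $\mathbf E'[n_1]=\nu$, inequality (3) with the roles of the instances exchanged gives
$$\frac{H^2}\gamma\ge\frac12\ln\frac1{\mathbf P(E)}-\ln2.$$
Hence $\mathbf P(E)\ge\frac14e^{-2H^2/\gamma}$. On $E$, RAMP returns a wrong feature, and RAMPART discards feature $1$ in its first round. The claim follows with $\delta_p=\min\{e^{-2\nu_0},\frac14e^{-2H^2/\gamma}\}$. $\square$
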